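\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\code}{\mathcal{C}}
\newcommand{\family}{\mathcal{F}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Learning 1-symmetric convex bodies is hard,\\ with exponent $1/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many random samples are needed to learn a convex body in $\RR^d$
that has all the symmetries of the cross polytope. For error $\eps$ in relative
volume, $d^{-1/8}\le\eps\le1/4$, the answer is
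$2^{\tilde\Theta((d/\eps^2)^{1/5})}$. The lower bound allows membership queries
and uses peaks indexed by a linear code. The upper bound comes from smoothing
a transport map onto the body.
\end{abstract}

\section{Introduction}

We study the following problem. An unknown convex body in $\RR^d$ is promised
to be \emph{1-symmetric}, that is, invariant under permutations and sign changes
of the coordinates. How many uniformly random points from it are needed to
reconstruct it approximately? We count samples and ignore running time.

Without the promise, Goyal and Rademacher~\cite{GR} proved that
$2^{\Omega(\sqrt{d/\eps})}$ samples or membership queries are needed for error
$\eps$. For samples alone and small constant error, Kur, Dagan and
Rakhlin~\cite{KDR} raised this to $2^{\Omega(d)}$; see \cite{GHK} for a recent
account. The hard bodies of \cite{GR} are products of cross polytopes with small
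pyramids, called peaks, on some of the facets. Their difficulty lies entirely
in the broken symmetry, since the learner has to examine each facet separately.
The same is true of the randomly truncated balls that Eldan~\cite{Eldan} used
for volume estimation. Under our promise one sample yields $2^dd!$ points of
the body, and it is natural to ask whether any hardness is left.

The 1-symmetric bodies are the unit balls of symmetric norms, such as the
$\ell_p$, Orlicz and top-$k$ norms. At constant precision this class is known
to be small. Rudelson~\cite{Rudelson} showed that it has a net of size
$\exp\exp(O(\log^2d))$ in the Banach--Mazur distance, and Andoni et
al.~\cite{ANNRW} describe any symmetric norm within a factor $1+\delta$ by
$d^{O(\delta^{-1}\log(1/\delta))}$ numbers. But volume is sensitive to factors
$1+1/d$, where such bounds are no better than exponential. We know of no
earlier superpolynomial lower bound, or subexponential upper bound, for
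learning this class.

As in \cite{GR}, $\dist(K,K')$ is the total variation distance between the
uniform distributions on $K$ and $K'$, and the \emph{random oracle} of $K$
returns independent uniform points of $K$. The dimension $d$ is assumed
sufficiently large throughout.

\begin{theorem}\label{thm:lower}
For $d^{-2}\le\eps\le1/4$ there is a finite family $\family$ of 1-symmetric
convex bodies in $\RR^d$ with the following property. Suppose that a randomized
algorithm makes at most $q$ queries to the random and membership oracles of a
uniformly chosen $K\in\family$, and with probability at least $1/2$ returns a
set within distance $\eps$ of $K$. Then
\[
q\ge 2^{\Omega((d/\eps^2)^{1/5})}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For $d^{-1/8}\le\eps\le1/4$ there is an algorithm that takes
\[
2^{O((d/\eps^2)^{1/5}\log^7d)}
\]
random samples from any 1-symmetric convex body $K\subseteq\RR^d$, and with
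probability at least $9/10$ returns a 1-symmetric convex body within distance
$\eps$ of $K$.
\end{theorem}

In the range of Theorem~\ref{thm:upper} the powers of both $d$ and $\eps$ are
therefore sharp, and membership queries do not change them. The exponent $1/5$
is familiar from the estimation of convex functions of one variable~\cite{GJW},
where it also arises from a balance between curvature and random fluctuation.

\paragraph{An informal outline of the proofs.}
Sort the absolute values of the coordinates of a point and consider the gaps
between consecutive ones. A symmetric norm is a maximum of linear functions of
the gaps, each with a concave sequence of coefficients. Scale the norm so that
typical points have norm about $d$; we then need to know it within $\eps$. Cut
the gaps into $k$ runs of length $n=d/k$, and fix the sum and the first moment
of each run. What remains can affect the norm only through the curvature of the
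coefficients, and this effect is about $n^{3/2}/d=\sqrt d/k^{3/2}$.

For the lower bound we share the curvature equally among the runs. This gives
$k$ independent variables, each of which can move the norm by
$\sqrt d/k^{5/2}$. We set this quantity equal to $\eps$, and build a body with
$2^{\Omega(k)}$ peaks in these variables. The peaks of \cite{GR} would have too
little volume here, so we index ours by a code instead of by all sign vectors.

For the upper bound we first replace the gaps by statistics of short blocks,
for which Lebesgue measure looks Gaussian. We write the resulting distribution
as the image of a Gaussian vector and smooth this \emph{map} with noise of rate
$t$, using almost no noise on the sums and first moments of the $k$ runs. The
smoothed map is described by $d^{\tilde O(k+1/t)}$ numbers, and by convexity it
still takes values in the body. Smoothing loses entropy, but a correction of
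size $t$ restores all of it. It is essential that the size is $t$ and not
$\sqrt t$. The correction moves the norm by $t\sqrt d/k^{3/2}$, and $t=1/k$
leads to the same value of $k$ as before.

Smoothing followed by truncation of the Hermite expansion is the method of
Klivans, O'Donnell and Servedio~\cite{KOS}, who apply it to indicator functions
under a known Gaussian distribution. Our map is Knothe's~\cite{Knothe}, and the
entropy formula we use for it is the one behind Talagrand's transportation
inequality~\cite{Talagrand}.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for volume, cardinality or Euclidean length. Logarithms are
natural, $c$ and $C$ are positive absolute constants that may change from line
to line, and $\KL$ is relative entropy. We have
$\dist(K,K')=1-|K\cap K'|/\max(|K|,|K'|)$. If $K$ is the unit ball of
$\|\cdot\|_K$, then
\begin{equation}\label{eq:vol}
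d!\,|K|=\int e^{-\|x\|_K}\,dx .
\end{equation}
Applying this also to $K\cap K'$ shows that, when $|K|=|K'|$, $\dist(K,K')$
equals the total variation distance between the densities proportional to
$e^{-\|x\|_K}$ and $e^{-\|x\|_{K'}}$.

For $x\in\RR^d$ let $x_1^*\ge\dots\ge x_d^*$ be the sorted absolute values of
its coordinates, and put $x^*_{d+1}=0$. The \emph{gaps} of $x$ are
$y_i=x_i^*-x_{i+1}^*$. A \emph{weight} is a sequence
$0=W_0\le W_1\le\dots\le W_d$ whose increments $w_i=W_i-W_{i-1}$ are
nonincreasing. Note that $W_i/i$ is nonincreasing and
$\ip Wy=\sum w_ix_i^*$. By duality and the rearrangement inequality, the
symmetric norms are exactly the functions
\[
\|x\|=\sup_{W\in\mathcal W}\ip Wy,
\]
where $\mathcal W$ is a bounded set of weights, not all zero. The \emph{gap
body} of the unit ball $K$ is
\[
Q=\{y\in\RR_+^d:\ip Wy\le1\text{ for all }W\in\mathcal W\}.
\]
Up to a null set, $\RR^d$ splits into $2^dd!$ cones, each mapped linearly onto
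$\RR^d_+$ by $x\mapsto y$ with preservation of volume. So the distance between
two 1-symmetric bodies equals the distance between their gap bodies.

We use the following known results.

\begin{theorem}[Gilbert--Varshamov, see \cite{vanLint}]\label{thm:GV}
For all large $k$ there is a subgroup of $\{-1,1\}^k$ with at least $2^{ck}$
elements, any two of which differ in at least $k/4$ coordinates.
\end{theorem}

\begin{theorem}[Klartag {\cite[Lemma 4(i)]{Klartag}}]\label{thm:klartag}
If $X$ is uniform in a convex body that is invariant under sign changes, then
$\mathrm{Var}\sum_{i\in I}|X_i|\le\sum_{i\in I}\EE X_i^2$ for every set $I$ of
coordinates.
\end{theorem}

\begin{theorem}[Yatracos, see \cite{DL}]\label{thm:yatracos}
Suppose that an unknown density is within total variation distance $\eps$ of
one of $N\ge2$ given densities. From $O(\eps^{-2}\log N)$ samples one can
select, with probability $0.99$, a given density within distance $4\eps$ of it.
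\end{theorem}

We also need some standard facts about a real log-concave random variable $Z$;
see, e.g., \cite{LV}. It deviates from its mean by $u$ standard deviations with
probability at most $e^{1-u}$. If its variance is $1$, its density is at most
$1$ everywhere and at least $1/8$ at the mean. If its density is supported and
nonincreasing on $[0,\infty)$, then the density is at most $1/\EE Z$, and
$\EE Z^2\le2(\EE Z)^2$.

\section{A hard to learn family of 1-symmetric bodies}\label{sec:family}

The construction has two parameters: a number $\lambda\in[d^{-2},1]$, and a
positive integer $r$ bounded by an absolute constant. For a large constant
$C_0$ put
\[
n=\lceil C_0(\lambda d^2)^{2/5}\rceil,\qquad
k=\lfloor d/(rn)\rfloor=\Theta\big((d/\lambda^2)^{1/5}\big).
\]
We first find bodies at pairwise distance $\Omega(\lambda)$, and then amplify
the distance.

\subsection{The inner family: A Lorentz ball with peaks}

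Let $\xi_i=i(4d-i)y_i$. For $1\le l\le n$ let $\phi_l=\sin^3(2\pi(l-\frac12)/n)$,
so that $\phi_{n+1-l}=-\phi_l$. For $1\le j\le rk$ write
$\xi_{j,l}=\xi_{(j-1)n+l}$ and
\[
s_j=\frac1{\sqrt n}\sum_{l=1}^n\phi_l\,\xi_{j,l}.
\]

\begin{lemma}\label{lem:weight}
For every $a\in[-1,1]^{rk}$ there is a weight $W$ with
$\sum_i\xi_i+\lambda\sum_ja_js_j=\ip Wy$.
\end{lemma}

\begin{proof}
The coefficient of $y_i$ is $f(i)(1+b(i))$, where $f(u)=u(4d-u)$,
\[
b(u)=\frac{\lambda a_j}{\sqrt n}\sin^3\frac{2\pi(u-1/2)}n
\qquad\text{for }(j-1)n\le u-\tfrac12\le jn,
\]
and $b=0$ elsewhere. The function $b$ is twice continuously differentiable, and
its $p$th derivative is $O(\lambda n^{-1/2-p})$ for $p\le2$. Since $n\le d$, on
$[0,d]$ we have
\[
|(fb)'|\le C\lambda d^2n^{-3/2}\le n,\qquad
|(fb)''|\le C\lambda d^2n^{-5/2}\le1
\]
if $C_0$ is large. As $f'\ge2d$ and $f''=-2$, the function $f+fb$ is increasing
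and concave. It vanishes at $0$.
\end{proof}

Let $\code\subseteq\{-1,1\}^k$ be the code of Theorem~\ref{thm:GV}, and let
$s=(s_1,\dots,s_k)$. For $S\subseteq\code$ define
\[
h_S(s)=\max\Big\{\max_{\sigma\in\code\setminus S}\ip\sigma s,\
\max_{\sigma\ne\sigma'\in\code}\Big\langle\frac{\sigma+\sigma'}2,s\Big\rangle\Big\}.
\]
By Lemma~\ref{lem:weight}, $\sum_i\xi_i+\lambda h_S(s)$ is a symmetric norm.
Let $K_S$ be its unit ball. (If $\code$ were the whole cube, the sets
$\{h_S\le1\}\subseteq\RR^k$ would be the cross polytopes with peaks of
\cite{GR}.)

Let $h\ge h'$ be the two largest of the numbers $\ip\sigma s$,
$\sigma\in\code$. Then $h_S=(h+h')/2$ if a maximizer lies in $S$, and $h_S=h$
otherwise. Hence $K_S$ is the disjoint union of $K_\emptyset$ and the
\emph{peaks} $K_{\{\sigma\}}\setminus K_\emptyset$, $\sigma\in S$. By
\eqref{eq:vol}, $|K_S|$ is proportional to $\EE e^{-\lambda h_S(s)}$, where the
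$\xi_i$ are now independent exponential variables of mean $1$. The $s_j$ are
then independent and symmetric. Since $\code$ is a group, all peaks have the
same volume.

\begin{lemma}\label{lem:peaks}
The total volume of the peaks is at least $c\lambda|K_\emptyset|$.
\end{lemma}

\begin{proof}
Let $\pi$ be the probability measure on $\RR_+^d$ with density proportional to
$e^{-\sum\xi_i-\lambda h}$. Then
$|K_\code|/|K_\emptyset|=\int e^{\lambda(h-h')/2}\,d\pi$, so it suffices to
show that $\pi(h-h'\ge c)\ge c$.

Put $v_j=\frac1n\sum_l\phi_l^2\xi_{j,l}$. For a constant $\Gamma$, call $\xi$
\emph{good} if $\sum_{j\le k}|s_j|\le\Gamma k$, $\sum_{j\le k}v_j\le\Gamma k$,
and at most $k/8$ of $v_1,\dots,v_k$ are smaller than $1/\Gamma$. For
independent exponentials,
\[
\EE e^{2|s_j|}\le2\prod_l(1-4\phi_l^2/n)^{-1/2}\le C,\qquad
\EE e^{v_j}\le(1-1/n)^{-n}\le C.
\]
Also $\Pr(v_j<1/\Gamma)\le C/\Gamma$, because $|\phi_l|\ge1/8$ for at least
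half of the indices $l$. So $\xi$ is bad with probability at most
$2(Ce^{-\Gamma})^k+2^k(C/\Gamma)^{k/8}$. From $|h|\le\sum_{j\le k}|s_j|$ we get
$\EE e^{-2\lambda h}\le C^k$ and, by Jensen's inequality,
$\EE e^{-\lambda h}\ge e^{-k}$. By Cauchy--Schwarz we can therefore fix
$\Gamma$ so that $\pi(\text{good})\ge1/2$.

To the good points with maximizer $\sigma$ apply the linear map
\[
\xi_{j,l}\mapsto\Big(1+\frac{\sigma_j\phi_l}{k\sqrt n}\Big)\xi_{j,l}
\qquad(j\le k).
\]
Pairing $l$ with $n+1-l$ shows that its determinant is at least
$(1-1/k)^{1/2}\ge1/2$. It adds $\sigma_jv_j/k$ to $s_j$. So for each codeword
$\sigma'\ne\sigma$ it increases $\ip{\sigma-\sigma'}s$ by
\[
\frac2k\sum_{j:\,\sigma_j\ne\sigma'_j}v_j\ge\frac1{4\Gamma}.
\]
It adds $\ip\sigma s/k\le\Gamma$ to $\sum\xi_i$, and $\sum_{j\le k}v_j/k\le\Gamma$
to $h$. On the image $\sigma$ is the unique maximizer, so the images for
different $\sigma$ are disjoint. Hence
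$\pi(h-h'\ge1/(4\Gamma))\ge e^{-2\Gamma}/4$.
\end{proof}

We select sets of peaks as in \cite{GR}. Split $\code$ into pairs, and let each
word of a second code from Theorem~\ref{thm:GV}, of length $|\code|/2$, choose
one element of every pair. This gives a collection $\mathcal S$ of at least
$2^{c|\code|}$ sets of size $|\code|/2$, with $|S\setminus S'|\ge|\code|/8$ for
distinct $S,S'\in\mathcal S$. If $p$ is the total volume of the peaks,
Lemma~\ref{lem:peaks} gives
\begin{equation}\label{eq:inner}
\dist(K_S,K_{S'})\ge\frac{p/8}{|K_\emptyset|+p/2}\ge c_0\lambda
\end{equation}
for an absolute constant $c_0\in(0,1)$ that does not depend on $r$.

\subsection{The outer family: Repetition}

Cartesian products are not 1-symmetric, so we use sums inside the norm instead.
Split $s_1,\dots,s_{rk}$ into $r$ consecutive vectors $s^{(1)},\dots,s^{(r)}$
of length $k$, and let $K_S^r$ be the unit ball of
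\[
\sum_i\xi_i+\lambda\sum_{m=1}^rh_S(s^{(m)}).
\]
This too is a symmetric norm by Lemma~\ref{lem:weight}, and $K_S^1=K_S$.

\begin{lemma}\label{lem:outer}
The bodies $K^r_S$, $S\in\mathcal S$, have equal volumes, and each fills at
least a $2^{-r}$ fraction of $K^r_\code$. If $\lambda=1$ and $r$ is a large
enough constant, their pairwise distances exceed $1/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:vol}, $|K_S^r|$ is proportional to $|K_S|^r$, and
$|K_S|\ge|K_\code|/2$. Under the density proportional to $e^{-\|x\|_{K^r_S}}$
the vectors $s^{(m)}$ are independent, each with the law that $s$ has in the
case of $K_S$. For $\lambda=1$ and $S\ne S'$ these laws are at total variation
distance at least $c_0$, by \eqref{eq:inner} and because the likelihood ratio
depends only on $s$. By Hoeffding's inequality their $r$th powers are at
distance at least $1-2e^{-rc_0^2/2}$.
\end{proof}

\section{Proof of the lower bound}

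\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $\eps\le c_0/3$, take $r=1$ and $\lambda=3\eps/c_0$. Otherwise take
$\lambda=1$ and $r$ as in Lemma~\ref{lem:outer}. In both cases the bodies of
$\family=\{K_S^r:S\in\mathcal S\}$ have pairwise distances greater than
$2\eps$, so an output is correct for at most one of them.

Run the algorithm with dummy oracles that return uniform points of $K^r_\code$
and answer membership queries by fair coin flips. For every $K\in\family$, the
law of each true answer has density at most $2^r$ with respect to the law of
the dummy answer. So the probability of success on $K$ is at most $2^{rq}$
times the probability that the dummy run is correct for $K$. The latter
probabilities sum to at most $1$, which gives $1/2\le2^{rq}/|\family|$. Hence
$q=\Omega(|\code|)=2^{\Omega(k)}$, and $k=\Theta((d/\eps^2)^{1/5})$.
\end{proof}

\section{A Gaussian model for 1-symmetric bodies}\label{sec:model}

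Call a 1-symmetric convex body \emph{normalized} if it contains the cross
polytope $\{\|x\|_1\le1\}$ and lies in $[-2d,2d]^d$. Theorem~\ref{thm:upper}
will follow from the next statement. We prepare its proof here and finish it in
Section~\ref{sec:upper}.

\begin{proposition}\label{prop:net}
For $d^{-1/4}\le\eps\le1/4$ the normalized bodies can be divided into $N$
classes of diameter $O(\eps)$, where
\[
\log\log N=O\big((d/\eps^2)^{1/5}\log^3d+\eps^{-2}\log^7d\big).
\]
\end{proposition}

Let $L$ be a large constant multiple of $\log d$, and put
\[
\delta=\eps/L^2,\qquad
t=\min\big\{(\delta^2/d)^{1/5},\ \eps^2/L^5\big\},\qquad \eta=d^{-10}.
\]

\subsection{Smoothing a transport map}

Let $J\le d$, and let $G$ have the standard Gaussian law $\gamma$ on $\RR^J$.
Let $F\subseteq\RR^J$ be a subspace of codimension $k$, and let $T$ be the
linear map that multiplies by $t$ on $F$ and by $\eta$ on $F^\perp$.

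\begin{lemma}\label{lem:smooth}
Consider all random vectors $X$ with a positive, continuous, log-concave
density on some convex body $M\subseteq\{z\in\RR^J:|z|\le d\}$. To each of them
one can assign a smooth map $A:\RR^J\to M$ so that:
\begin{enumerate}
\item[(i)] $\EE R(A(G))\le\EE R(X)$ for every convex $R:\RR^J\to\RR$;
\item[(ii)] $\KL(A(G)+TG\,\|\,\gamma)\le\KL(X\,\|\,\gamma)$;
\item[(iii)] the maps $A$ fall into at most
$\exp\exp\big(O(k\log d+t^{-1}\log^2d)\big)$ classes of diameter at most $\eta$
in $L^2(\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use orthonormal coordinates in which $T$ is diagonal, with entries $t_j$. Let
$\Phi$ be the Knothe map from $\gamma$ to the law of $X$. That is, $\Phi_j(g)$
depends only on $g_1,\dots,g_j$, and as a function of $g_j$ it is the increasing
map taking the standard Gaussian to the conditional law of $X_j$ given
$X_i=\Phi_i(g)$ for $i<j$. This function of $g_j$ is bounded and continuously
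differentiable. Define the Ornstein--Uhlenbeck operator
\[
Pf(g)=\EE f\Big((I-T)g+\sqrt{I-(I-T)^2}\,G\Big),
\]
and let $A=P\Phi$. This map is smooth with bounded derivatives, $A_j$ depends
only on $g_1,\dots,g_j$, and $A$ takes values in $M$ by convexity. Since $P$
preserves $\gamma$, Jensen's inequality gives (i).

Write $\Phi(g)=g+f(g)$ and $\psi(u)=u-\log(1+u)$. A change of variables,
followed by the identity $\EE[G_jf_j(G)]=\EE\,\partial_jf_j(G)$, gives
\begin{equation}\label{eq:talagrand}
\KL\big(G+f(G)\,\|\,\gamma\big)
=\sum_j\EE\Big[\tfrac12f_j(G)^2+\psi\big(\partial_jf_j(G)\big)\Big].
\end{equation}
Now $A(g)+Tg=g+Pf(g)$. This is again a triangular map, and its diagonal
derivatives are at least $t_j$, so \eqref{eq:talagrand} holds with $Pf$ in
place of $f$. Almost everywhere $\partial_jPf_j=(1-t_j)P\partial_jf_j$. The
function $\psi$ is convex and nonnegative with $\psi(0)=0$. By Jensen's
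inequality, replacing $f$ by $Pf$ therefore increases no term of
\eqref{eq:talagrand}. This proves (ii).

The operator $P$ multiplies the Hermite polynomial with multi-index $\alpha$ by
$\prod(1-t_j)^{\alpha_j}\le e^{-\sum t_j\alpha_j}$. Let $\ell=\log(4d/\eta)$.
Discarding the terms with $\sum t_j\alpha_j>\ell$ changes $A$ by at most
$\eta/4$ in $L^2(\gamma)$. What remains lies in the ball of radius $d$ of a
fixed space of dimension
\[
m\le J(1+\ell/\eta)^k(J+1)^{\ell/t}.
\]
This ball is covered by $(1+8d/\eta)^m$ balls of radius $\eta/4$, which proves
(iii).
\end{proof}

\subsection{Blocks of gaps}

We begin with two consequences of the concavity of weights.

\begin{lemma}\label{lem:parts}
Let $I$ be an interval of indices starting at $D$, divided into intervals of
length at most $n$. Suppose that on each of them $\sum v_i=\sum iv_i=0$, and
all initial partial sums of $v$ are at most $\tau$ in absolute value. Then
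$|\sum_{i\in I}W_iv_i|\le n\tau W_D/D$ for every weight $W$.
\end{lemma}

\begin{proof}
On one of the intervals $[a,b]$ let $p_i=v_a+\dots+v_i$. Then $p_b=0$ and
$\sum p_i=0$. Summation by parts gives
$\sum_{i=a}^bW_iv_i=\sum_{i=a}^{b-1}(w_a-w_{i+1})p_i$, which is at most
$n\tau(w_a-w_b)$ in absolute value. The differences $w_a-w_b$ add up to at most
$w_D\le W_D/D$.
\end{proof}

\begin{lemma}\label{lem:means}
The centroid $m$ of a gap body satisfies $(i/j)^3\le m_i/m_j\le(j/i)^3$ for
$i<j$.
\end{lemma}

\begin{proof}
Fix all coordinates except $y_i$ and $y_j$, and let $\alpha$ be the maximum of
$y_i+y_j$ on this planar section. The section lies in the triangle
$\{y_i,y_j\ge0,\ y_i+y_j\le\alpha\}$. Since $W_i\le W_j\le(j/i)W_i$ for all
weights, it contains this triangle scaled by $i/j$. So the integrals of $y_i$
and $y_j$ over the section both lie between $(i/j)^3\alpha^3/6$ and
$\alpha^3/6$. Now integrate over the other coordinates.
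\end{proof}

The gap body $Q$ of a normalized body contains $\{y\ge0:\sum iy_i\le1\}$ and
lies in $[0,2d]^d$. Thus $|Q|\ge d^{-2d}$. Since $m_i\ge\max_Qy_i/(d+1)$, we
also have $d^{-3}\le m_i\le2d$. Round each $m_i$ down to a power $\mu_i$ of
$1+1/d$, and call $\mu$ the \emph{profile} of the body. There are $d^{O(d)}$
profiles. We fix one; the model constructed below depends on the body only
through its profile.

Let $D_0=\lceil L^6/\delta\rceil$. Our assumption on $\eps$ gives
$D_0\le\eps d$ and $D_0\le1/t$. We divide the indices as follows.
\begin{itemize}
\item The indices $i<D_0$ are \emph{singletons}.
\item The others form $O(\log d)$ \emph{ranges} $[D,2D)$, for
$D=D_0,2D_0,4D_0,\dots$, except that the last range extends to $d$ and has
length between $D$ and $3D$. By Lemma~\ref{lem:means}, $\mu_i=\Theta(\mu_D)$ on
the range starting at $D$.
\item This range is cut into \emph{blocks} of lengths between $n_D$ and $2n_D$,
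where $n_D=\lceil(\delta D)^{2/3}\rceil\ge L^4$.
\item The blocks of a range are collected into \emph{runs} of
$\lceil t^{-2/3}\rceil$ consecutive blocks. The last run may be shorter.
\end{itemize}
The total number of runs is $O(d^{1/3}(t/\delta)^{2/3}+\log d)=O(1/t)$.

Consider a block $B$ of length $n=n_B$, and let $\mu_B$ be the value of $\mu$
at its first index. For $y\in\RR_+^d$ let $p_j$ be the sum of the first $j$
gaps of $B$. We call $y$ \emph{$\tau$-regular} if in every block
\[
|p_j-j\mu_B|\le\tau\sqrt n\,\mu_B\qquad(1\le j\le n).
\]
Let $Q^0$ be the set of $L$-regular points of $Q$ with
$d^{-3}\mu_i\le y_i\le L\mu_i$ for all singletons $i$. It is compact and
convex.

\begin{lemma}\label{lem:regular}
$|Q^0|\ge(1-1/d)|Q|$.
\end{lemma}

\begin{proof}
Let $y$ be uniform in $Q$. The body $Q$ is closed under decreasing coordinates
within $\RR^d_+$. So each $y_i$ has a nonincreasing density, and the
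reflections of $Q$ in the coordinate hyperplanes form a convex body.
Theorem~\ref{thm:klartag} gives $\mathrm{Var}\,p_j\le Cn\mu_B^2$.
Lemma~\ref{lem:means} gives
$|\EE p_j-j\mu_B|\le Cn(n/D)\mu_B\le C\sqrt n\,\mu_B$, since $n^{3/2}=O(D)$. By
the facts on log-concave variables in Section~\ref{sec:prelim},
$\Pr(y\notin Q^0)\le Cde^{-cL}+d^{-2}\le1/d$.
\end{proof}

We summarize the block by $\zeta=(\zeta_1,\zeta_2)$, where
\[
\zeta_1=\frac{p_n-n\mu_B}{\sqrt n\,\mu_B},\qquad
\zeta_2=\frac{\sum_{j<n}(p_j-p_n/2)}{n\mu_B\sqrt{(n-1)/12}}.
\]
Knowing $\zeta$ is equivalent to knowing $\sum_By_i$ and $\sum_Biy_i$. For an
$L$-regular point, $|\zeta|\le8L$.

\begin{lemma}\label{lem:block}
Let $e^{-U}$ be the density of the image of Lebesgue measure on $\RR_+^B$ under
$\zeta$. There is an absolute constant $C_1$ such that, with
$\kappa_B=C_1L/\sqrt n$, the following hold for $|\zeta|\le9L$.
\begin{enumerate}
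\item[(i)] $\|\nabla^2U(\zeta)-I\|\le\kappa_B$, and $|\nabla U(0)|\le\sqrt n$.
\item[(ii)] All but an $e^{-L}$ fraction of the fiber over $\zeta$ satisfies
$|p_j-j\mu_B|\le C_1L\sqrt n\,\mu_B$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\nu=n-1$. Given $p_n$, the numbers $p_j/p_n$ with $j<n$ are the order
statistics of $\nu$ independent uniform points of $[0,1]$. Let $e^{-V}$ be the
density of the standardized sum of such points. Then
\[
U(\zeta)=-(n-2)\log\theta+V(\zeta_2/\theta)+\text{const},
\qquad\theta=1+\zeta_1/\sqrt n .
\]
Since $V$ is even and $n\ge L^4$, (i) follows by differentiation from
\begin{equation}\label{eq:clt}
V''(u)=1+O(L/\sqrt n)\qquad(|u|\le10L).
\end{equation}
To prove \eqref{eq:clt}, take the summands uniform on $[-\sqrt3,\sqrt3]$ and
tilt their density by $e^{\beta x}$ so that their mean becomes $u/\sqrt\nu$.
Then $\beta=O(L/\sqrt n)$ and their variance is $\sigma^2=1+O(L/\sqrt n)$.
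Tilting adds an affine function to $V$ and so does not change $V''$. Uniformly
in $|\beta|\le1$, the characteristic function of a centered tilted summand
satisfies $|\chi(a)|\le(1+ca^2)^{-1/2}$ and
$\chi(a)=e^{-\sigma^2a^2/2}+O(|a|^3)$. Therefore
\[
\big|\chi(a/\sqrt\nu)^\nu-e^{-\sigma^2a^2/2}\big|
\le C\nu^{-1/2}|a|^3(1+ca^2/\nu)^{-(\nu-1)/2}.
\]
By Fourier inversion, the tilted density of the standardized sum and its first
two derivatives differ by $O(\nu^{-1/2})$ from those of the normal density with
mean $u$ and variance $\sigma^2$. Evaluating at $u$ gives \eqref{eq:clt}.

For (ii), the $\nu$ uniform points are conditioned to have standardized sum
$u=\zeta_2/\theta$. Before sorting, split them into two halves, of sizes
$\lfloor\nu/2\rfloor$ and $\lceil\nu/2\rceil$. The conditional law of either
half has density at most $Ce^{V(u)}\le Ce^{100L^2}$ with respect to its
unconditioned law. Without conditioning, the Dvoretzky--Kiefer--Wolfowitz
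inequality~\cite{Massart} says that the empirical distribution function of $m$
points is uniformly within $a$ of the true one, except with probability
$2e^{-2ma^2}$. Take $a=20L/\sqrt\nu$. Except with conditional probability
$e^{-L}$, we get $|p_j/p_n-j/\nu|\le a$ for all $j<n$. Together with
$|p_n-n\mu_B|\le9L\sqrt n\,\mu_B$ this proves (ii).
\end{proof}

\subsection{The model}

Define an affine map $\Pi:\RR^d\to\RR^J$, $y\mapsto z$, with one coordinate
$z_i=y_i/(d\mu_i)$ for each singleton and two coordinates
$z_B=\sqrt{1-\kappa_B}\,\zeta$ for each block. Here $\kappa_B=O(1/L)$. Let
$\Omega$ be the set of $z$ with $0\le z_i\le2L/d$ for all singletons and
$|\zeta|\le9L$ in all blocks.

On the disc $|\zeta|\le9L$, the function
$R_B(z_B)=U(\zeta)-U(0)-|z_B|^2/2$ has Hessian between $0$ and $3\kappa_BI$. It
is thus the sum of a linear function and a convex function with Lipschitz
constant $27\kappa_BL$. Extend the latter to $\RR^2$, keeping convexity and the
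Lipschitz constant. Put
\[
R(z)=\sum_BR_B(z_B),
\]
and let $\omega$ be the probability measure proportional to $e^{-R}\gamma$.

On $\Omega$ the singletons contribute at most $2L^2/d\le\eps$ to $|z|^2/2$. So
there is a number $Z$ such that, for all measurable $H\subseteq\Omega$,
\begin{equation}\label{eq:model}
Z\omega(H)\le|\Pi^{-1}(H)\cap\RR_+^d|\le e^\eps Z\omega(H).
\end{equation}
The function $R$ is $O(\sqrt d)$-Lipschitz and vanishes at $0$. Hence
$\int e^{-R}d\gamma\le e^{O(d)}$ and
$\omega(\Omega)\ge\omega([0,1/d]^J)\ge d^{-O(d)}$. The points of
$\Pi^{-1}(\Omega)\cap\RR_+^d$ have coordinates at most $d^{O(1)}$, so
$Z\le d^{O(d)}$.

We represent a body by the convex body $M=\Pi(Q^0)\subseteq\Omega$, which lies
in $\{|z|\le d\}$. By Lemma~\ref{lem:regular} and \eqref{eq:model},
\begin{equation}\label{eq:M}
Z\omega(M)\ge e^{-2\eps}|Q|,\qquad\text{and so}\qquad
\log\frac1{\omega(M)}\le d^2 .
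\end{equation}

Finally we choose $F$. For $v\in\RR^J$ let $\hat v\in\RR^d$ be the vector that
is an affine function of the index on each block and satisfies
$\Pi(y+\hat v)=\Pi(y)+v$. It depends linearly on $v$, and
\begin{equation}\label{eq:lift}
\sum_{i\in B}|\hat v_i|\le C\sqrt{n_B}\,\mu_B|v_B| .
\end{equation}
Let $F$ consist of those $v$ that vanish on the singletons and satisfy
$\sum\hat v_i=\sum i\hat v_i=0$ on every run. Its codimension is $k=O(1/t)$.

\section{Proof of the upper bound}\label{sec:upper}

\begin{proof}[Proof of Proposition \ref{prop:net}]
Given a normalized body, let $X$ have the law $\omega$ conditioned on $M$, and
let $A$ be the map of Lemma~\ref{lem:smooth}. Put two bodies in the same class
if they have the same profile and their maps are in the same class of
Lemma~\ref{lem:smooth}(iii). Then $\log\log N=O(t^{-1}\log^2d)$, as required.

Let $Q,Q'$ be the gap bodies of two members of one class, with maps $A,A'$. We
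will show that $|Q\cap Q'|\ge e^{-O(\eps)}|Q|$. Exchanging $Q$ and $Q'$ then
gives $\dist(Q,Q')=O(\eps)$. Let
\[
Y=A(G)+TG .
\]

\emph{Step 1: A likely event.}
Let $G_F$ be the projection of $G$ on $F$. Consider a run of length $\bar n$ in
the range starting at $D$. By \eqref{eq:lift} and Cauchy--Schwarz, each initial
partial sum of $\hat v$ on the run is a linear function of $v$ of norm at most
$C\sqrt{\bar n}\,\mu_D$. Let $\mathcal E$ be the event that
\begin{itemize}
\item at $v=G_F$, each of these linear functions is at most $L$ times its norm
in absolute value, and each coordinate of $v$ is at most $L$ in absolute value;
\item $|G|\le d$ and $|A(G)-A'(G)|\le d^{-6}$.
\end{itemize}
By Gaussian tail bounds and Markov's inequality, $\Pr(\mathcal E)\ge1-d^{-7}$.
Let $H$ be the compact set of values taken by $Y$ on $\mathcal E$.

Since $A(G)\in M$, every $z\in H$ can be written as
\begin{equation}\label{eq:decomp}
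z=\Pi(y)+tG_F+u,\qquad y\in Q^0,\quad|u|\le d^{-5},
\end{equation}
with $G$ in $\mathcal E$. Using $A'(G)$, it can also be written in this form
with $y\in(Q')^0$. The perturbation $tG_F+u$ has length at most $1$ in each
block. It changes each singleton coordinate, which is at least $d^{-4}$, by a
factor between $1-1/d$ and $1+1/d$. Hence $H\subseteq\Omega$.

\emph{Step 2: The set $H$ is large.}
The linear part of $R$ has mean zero at $TG$, and $\EE|(TG)_B|\le\sqrt2\,t$.
With Lemma~\ref{lem:smooth}(i) this gives
\[
\EE R(Y)-\EE R(X)\le Ct\sum_B\kappa_BL
\le CtL^2\sum_D\frac{D}{n_D^{3/2}}\le\frac{CtL^3}\delta\le C\eps .
\]
Adding the inequality of Lemma~\ref{lem:smooth}(ii), we obtain
\[
\KL(Y\,\|\,\omega)\le\KL(X\,\|\,\omega)+C\eps=\log\frac1{\omega(M)}+C\eps .
\]
On the other hand, $\Pr(Y\in H)\ge1-d^{-7}$, so the data processing inequality
for the partition $\{H,H^c\}$ gives
\[
\KL(Y\,\|\,\omega)\ge(1-d^{-7})\log\frac1{\omega(H)}-d^{-6}.
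\]
Both parts of \eqref{eq:M} now yield
\begin{equation}\label{eq:H}
Z\omega(H)\ge e^{-O(\eps)}Z\omega(M)\ge e^{-O(\eps)}|Q| .
\end{equation}

\emph{Step 3: Regular points over $H$ nearly lie in both bodies.}
Let $y'\in\RR_+^d$ be $C_1L$-regular with $\Pi(y')\in H$, and write $\Pi(y')$
as in \eqref{eq:decomp}. Then
\[
y'-y=t\,\widehat{G_F}+\hat u+\rho,
\]
where $\rho$ has zero sum and zero first moment on every block. Fix a weight
$W$ and a range $I$ starting at $D$. We bound the contribution of each of the
three terms to $\sum_IW_i(y'_i-y_i)$.

By the regularity of $y$ and $y'$, and by \eqref{eq:lift}, the partial sums of
$\rho$ on blocks are $O(L\sqrt{n_D}\,\mu_D)$. By Lemma~\ref{lem:parts}, $\rho$
contributes at most
\[
CLn_D^{3/2}\mu_DW_D/D\le CL\delta\mu_DW_D.
\]
The vector $t\,\widehat{G_F}$ has zero sum and zero first moment on every run.
Runs have length at most $\bar n=O(t^{-2/3}n_D)$, and the partial sums on them
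are $O(tL\sqrt{\bar n}\,\mu_D)$. Since $t\bar n^{3/2}=O(n_D^{3/2})$,
Lemma~\ref{lem:parts} gives the same bound for this term. By \eqref{eq:lift}
and $W_i\le4W_D$, the term $\hat u$ contributes at most $Cd^{-4}\mu_DW_D$,
which is smaller still.

Regularity also gives $\sum_IW_iy_i\ge cD\mu_DW_D$. Altogether,
\[
\sum_{i\in I}W_iy_i'\le\Big(1+\frac{C_2L\delta}D\Big)\sum_{i\in I}W_iy_i
\]
for an absolute constant $C_2$. Let $\Delta$ be the diagonal matrix with
entries $1+C_2L\delta/D$ on the range starting at $D$, and $1+1/d$ on the
singletons. We have shown that $\ip W{\Delta^{-1}y'}\le\ip Wy$ for every weight
$W$, so $y'\in\Delta Q$. The second form of \eqref{eq:decomp} gives
$y'\in\Delta Q'$ in the same way. Moreover
\[
\log\det\Delta\le CL\delta\log d+D_0/d=O(\eps).
\]

By Lemma~\ref{lem:block}(ii), all but a $de^{-L}$ fraction of each fiber of
$\Pi$ in $\RR^d_+$ over $H$ is $C_1L$-regular. So \eqref{eq:model} and
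\eqref{eq:H} give
\[
\det\Delta\cdot|Q\cap Q'|\ge(1-de^{-L})Z\omega(H)\ge e^{-O(\eps)}|Q|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $a=1/\|e_1\|_K$, so that $\{\|x\|_1\le a\}\subseteq K\subseteq[-a,a]^d$.
The first sample $x$ has $\|x\|_K\ge1/2$ with probability $1-2^{-d}$, and then
$a/(2d)\le\|x\|_\infty\le a$. After dividing by $\|x\|_\infty$ we may therefore
assume that $K$ is normalized.

Apply Proposition~\ref{prop:net} with a small constant multiple of $\eps$, so
that the classes have diameter at most $\eps/4$, and choose one body from each
class. By Theorem~\ref{thm:yatracos}, $O(\eps^{-2}\log N)$ further samples
suffice to select one within distance $\eps$ of $K$. For $\eps\ge d^{-1/8}$ we
have $\eps^{-2}\le(d/\eps^2)^{1/5}$, and the stated bound follows.
\end{proof}

\section{Discussion}

The proofs also measure the size of the class. After a common rescaling the
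bodies of $\family$ are normalized. So for $d^{-1/8}\le\eps\le1/4$, the number
of bits needed to specify a normalized 1-symmetric body within distance $\eps$
is $2^{\tilde\Theta((d/\eps^2)^{1/5})}$. Specifying it within a constant
dilation factor takes only $d^{O(1)}$ numbers~\cite{ANNRW}.

The saving over general bodies is due to the permutations. If only sign changes
are required, one can take $\xi_i=|x_i|$ in Section~\ref{sec:family}. The
coefficients then need only be positive, so $n$ can be a constant, and the
lower bound becomes $2^{\Omega(d)}$.

Goyal and Rademacher deduced from their theorem that two distant bodies can
give almost the same mass to every halfspace. Their argument shows that this
instability persists under full symmetry.

\begin{corollary}
There are 1-symmetric convex bodies $K,K'\subseteq\RR^d$ with
$\dist(K,K')>1/2$ such that, for every halfspace $H$,
\[
\left|\frac{|K\cap H|}{|K|}-\frac{|K'\cap H|}{|K'|}\right|
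\le2^{-\Omega(d^{1/5})}.
\]
\end{corollary}

\begin{proof}
Take the family $\family$ for $\eps=1/4$. Suppose that any two of its members
differ by more than $\alpha$ on some halfspace. Halfspaces have VC dimension
$d+1$, so $O(d\alpha^{-2}\log(2/\alpha))$ samples estimate all their masses
within $\alpha/2$ with probability $1/2$. These estimates identify the body.
Theorem~\ref{thm:lower} then forces $\alpha\le2^{-\Omega(d^{1/5})}$.
\end{proof}

Our learner searches through a net, so its running time is far larger than its
number of samples. The two bounds also differ by a power of $\log d$ in the
exponent; for $\eps\ge d^{-1/9}$, Proposition~\ref{prop:net} reduces it to
$\log^3d$. Finally, the restriction $\eps\ge d^{-1/8}$ comes from the error of
the Gaussian approximation in Lemma~\ref{lem:block}, whereas the lower bound
continues down to $\eps=d^{-2}$, where it becomes $2^{\Omega(d)}$.

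\begin{problem}
Do $2^{\tilde O((d/\eps^2)^{1/5})}$ samples suffice in the whole range
$d^{-2}\le\eps\le1/4$? Can the running time be bounded by the same quantity?
\end{problem}

\end{document}
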